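# The exact accuracy of block resampling for marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field is observed at the points of a Poisson process in a convex region $K\subset\mathbb R^d$. Politis, Paparoditis and Romano proved that their "circular" and "block" bootstraps consistently estimate the distribution of the sample mean, and they conjectured higher-order accuracy after standardization or studentization. We assume $3+\delta$ moments, a nonlattice marginal law, and polynomial mixing of sufficiently high order. We prove that the standardized bootstrap, centered at its own mean, has error $o_P(|K|^{-1/2})$ if and only if the block volume is $o(|K|^{1/2})$. With $6+\delta$ moments and Cramér's condition on the marginal law, we find the leading term of the error for all admissible block sizes. This gives the rate $|K|^{-(d+2)/(2d+2)}$, which cannot be improved in general. With $6+\delta$ moments, we also show that the iterated circular bootstrap for the studentized mean, with known intensity and the same tiling blocks at both levels, is never second-order accurate.

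*Keywords and phrases:* Block size, bootstrap, Edgeworth expansion, Poisson process, random fields, second-order accuracy.

## 1 Introduction and notation

Let $\{X(t),t\in\mathbb R^d\}$ be a measurable, strictly stationary, real random field with mean $\mu$ and covariance function $R$. Let $N$ be an independent homogeneous Poisson process of rate $\lambda$. The data are the points of $N$ in a compact convex set $K$, each marked by the value of $X$ there. A set $A$ of volume $|A|$ carries two sample means,
$$\tilde X_A=\frac1{\lambda|A|}\int_AX(t)N(dt),\qquad \bar X_A=\frac1{N(A)}\int_AX(t)N(dt),$$
where $0/0=0$. We write $\hat\mu_A$ for either of them. Put $n=|K|=L^d$ and take $0\in K$. Limits are taken as $n\to\infty$, with $K$ containing a cube of side $L/C_0$ and contained in one of side $C_0L$, for a fixed $C_0$.

Politis, Paparoditis and Romano (1997), henceforth PPR, introduced two block bootstraps for such data. They proved that the estimation error is $o_P(1)$, assuming $6+\delta$ moments, polynomial mixing and a central limit theorem for the field. They conjectured that the standardized and studentized versions are higher-order accurate, and they left open the best block size.

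The later work known to us does not answer these questions. Lahiri and Zhu (2006) proved consistency under nonuniform designs, and Tewes, Politis and Nordman (2019) weakened the conditions for consistency on a lattice. Kurisu, Kato and Shao (2021) treated high-dimensional data, and mention Edgeworth expansions for spatial means as a missing tool. The closest second-order results concern time series; see Lahiri (1991, 2007) and Götze and Künsch (1996). They assume exponential mixing and a conditional Cramér condition, and they give sufficient conditions on the block length.

We obtain a necessary and sufficient condition, and the limit law of the error, in every dimension. Only polynomial mixing is needed, and the only smoothness assumption is on the law of $X(0)$. Compared with PPR, our first theorem needs fewer moments and assumes no central limit theorem. It does require a nonlattice marginal law and a larger mixing exponent.

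Section 2 gives the assumptions and an expansion for the sample mean. Section 3 treats the standardized bootstrap and Section 4 the studentized one. Section 5 contains some remarks, and the proofs are in Section 6.

## 2 Some background, a lemma on mixing, and an expansion

We use the weak mixing coefficient of PPR. Let $\bar\alpha_X(k;v)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over events $A_i\in\sigma(X(t),t\in E_i)$. Here $E_1,E_2$ range over compact convex sets that are translates of each other, have volume at most $v$, and are at sup-distance at least $k$. Our assumptions are as follows.

- **(A1)** $E|X(0)|^p<\infty$ for some $p>3$.
- **(A2)** $\bar\alpha_X(k;v)\le C(1+v)^\gamma k^{-\beta}$ for some $\gamma\ge0$ and $\beta\ge\beta_0$, where $\beta_0=\beta_0(d,p,\gamma)<\infty$ is the constant supplied by the proofs.
- **(A3)** $|Ee^{iuX(0)}|<1$ for all $u\ne0$.

*Cramér's condition* is the stronger form of (A3) stating that $\limsup_{|u|\to\infty}|Ee^{iuX(0)}|<1$.

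Let $f(x)=x$ for $\tilde X$, and $f(x)=x-\mu$ for $\bar X$. Define
$$\sigma^2=\lambda^{-1}Ef(X(0))^2+\int R(t)\,dt,$$
$$\mu_3=\lambda^{-2}Ef(X(0))^3+3\lambda^{-1}\!\int\mathrm{Cov}\big(f(X(0))^2,X(t)\big)dt+\iint\mathrm{cum}\big(X(0),X(s),X(t)\big)ds\,dt,$$
and $g=\mu_3/\sigma^3$. By (A3), $\sigma>0$. Note that the two means have different asymptotic variances unless $\mu=0$. The finite-window versions of these constants are
$$v(A)=|A|\,\mathrm{Var}\,\hat\mu_A,\qquad g(A)=|A|^{1/2}\,\mathrm{skewness}(\hat\mu_A).$$

Since (A2) only separates convex sets, we shall cut $K$ into slabs and use the following one-dimensional lemma. Bounds of this kind go back to Tikhomirov (1980); see Liu and Austern (2022) for higher-order expansions under mixing. Our proof uses the duplicate-variable device of statistical mechanics (Percus, 1975).

**Lemma 1** *Let $r\ge2$ and $T=U_1+\dots+U_J$, where $EU_j=0$ and $\|U_j\|_{2r+2}\le\epsilon\le1$. Suppose that, for every $j$, the strong mixing coefficient between $(U_i)_{i<j}$ and $(U_i)_{i>j}$ is at most $\alpha$. Let $\kappa_k$ be the cumulants of $T$. There is $C_r$ such that, if $C_r|t|\epsilon\le1$ and $\sum_{k=3}^r|\kappa_k||t|^k\le1$, then*
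$$\Big|Ee^{itT}-\exp\sum_{k=2}^r\frac{\kappa_k(it)^k}{k!}\Big|\le C_r|t|(1+|t|)^r\big(J\epsilon^{r+1}+J^r\sqrt\alpha\big).$$

Large frequencies are controlled by the randomness of the sites. This leads to the expansion below, in which $F(x)=P(\hat\mu_K-\mu\le x\sqrt{\mathrm{Var}\,\hat\mu_K})$, and $\Phi,\phi$ are the standard normal distribution function and density.

**Proposition 1** *Under (A1)–(A3), uniformly in $x$,*
$$F(x)=\Phi(x)+\frac{g(K)}{6\sqrt n}(1-x^2)\phi(x)+o(n^{-1/2}),\qquad g(K)=g+O(1/L).$$
*If $p>6$ and Cramér's condition holds, the remainder is $O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

## 3 "Circular" and "block" bootstrap for the standardized mean

The two schemes of PPR are the following.

- Choose $c\in(0,1)$ and put $B=cK$, $b=cL$, $m=|B|=b^d$ and $l=[c^{-d}]$. We always assume that the blocks are *admissible*, meaning that $c\to0$ and $m\to\infty$.
- In the circular scheme, $K=\prod_i[0,K_i]$, $D=K$, and $B_y$ is $B+y$ reduced modulo $K$.
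- In the block scheme, $D=\{y:B+y\subset K\}=(1-c)K$ and $B_y=B+y$.
- Draw $Y_1,\dots,Y_l$ independently and uniformly from $D$, and set $\hat\mu^*=l^{-1}\sum_i\hat\mu_{B_{Y_i}}$.

Stars denote probabilities and moments given the data. Let
$$F^*(x)=P^*\big(\hat\mu^*-E^*\hat\mu^*\le x\sqrt{\mathrm{Var}^*\hat\mu^*}\big),\qquad\Delta_K=\sup_x|F^*(x)-F(x)|.$$
We center at $E^*\hat\mu^*$, as in Theorems 3 and 4 of PPR. For the circular scheme and $\tilde X$, this center equals $\tilde X_K$. In the other cases it generally differs from $\hat\mu_K$.

The shape of $K$ enters through the constants $\tau_2,\tau_3>0$ given by
$$\tau_k^2=\frac{k!}{n^{k+1}}\int|K\cap(K+u)|^k\,du .$$
They stay bounded away from zero and infinity. For rectangles, $\tau_2^2=2(2/3)^d$ and $\tau_3^2=6\cdot2^{-d}$.

Our main results hold for both schemes and both means. Below, $Z$ is standard normal.

**Theorem 1** *Assume (A1)–(A3). Then*
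$$\Delta_K=o_P(n^{-1/2})\quad\text{if and only if}\quad m=o(\sqrt n).$$
*Moreover, if $\liminf m/\sqrt n>0$, then*
$$\frac{n}{m\tau_3}\,\Delta_K\ \Longrightarrow\ \frac{|Z|}{6\sqrt{2\pi}}.\tag{1}$$

**Remark 1** If $g\neq0$, the normal approximation to $F$ has error asymptotic to $|g|/(6\sqrt{2\pi n})$. The bootstrap is therefore better when $m/\sqrt n\to0$, and worse when $m/\sqrt n\to\infty$. Neither the threshold nor the limit in (1) depends on the field or on $\lambda$.

The next theorem gives the leading term of the error for all block sizes. It also covers the unstandardized distribution functions in the main theorems of PPR,
$$G(x)=P\big(\sqrt n(\hat\mu_K-\mu)\le x\big),\qquad G^*(x)=P^*\big(\sqrt n(\hat\mu^*-E^*\hat\mu^*)\le x\big).$$

**Theorem 2** *Assume (A1) with $p>6$, (A2), and Cramér's condition. Then $g(B)-g$ and $v(B)-\sigma^2$ are $O(1/b)$. There are random variables $Z_K\Rightarrow Z$ and $Z_K'\Rightarrow Z$ such that, uniformly in $x$,*
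$$F^*(x)-F(x)=\frac{(1-x^2)\phi(x)}6\Big\{\frac{g(B)-g}{\sqrt n}+\tau_3\frac mnZ_K\Big\}+o_P\Big(\frac1{b\sqrt n}+\frac mn\Big),\tag{2}$$
$$G^*(x)-G(x)=-\frac{x\,\phi(x/\sigma)}{2\sigma}\Big\{\frac{v(B)-\sigma^2}{\sigma^2}+\tau_2\sqrt{\frac mn}\,Z_K'\Big\}+o_P\Big(\frac1b+\sqrt{\frac mn}\Big).\tag{3}$$
*Furthermore,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P(\Delta_K\le\epsilon m/n)=0.\tag{4}$$

**Corollary 1** *Under the conditions of Theorem 2, the choice $m\asymp n^{d/(2d+2)}$ gives*
$$\Delta_K=O_P\big(n^{-(d+2)/(2d+2)}\big).$$
*If $b|g(B)-g|$ is bounded away from zero for large $b$, no admissible block size gives an error of smaller order.*

**Remark 2** The last condition can hold. Take $\tilde X$, a cube $K$, and a Gaussian field with continuous, compactly supported, nonzero covariance $R\ge0$. Then
$$g(B)=\frac{\lambda^{-2}(\mu^3+3\mu R(0))+6\lambda^{-1}\mu\rho_B}{\{\lambda^{-1}(\mu^2+R(0))+\rho_B\}^{3/2}},$$
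where
$$\rho_B=\frac1m\int_B\int_BR(s-t)\,ds\,dt=\int R-\frac1b\int\|u\|_1R(u)\,du+O(b^{-2}).$$
The derivative of $g(B)$ in $\rho_B$ at $\int R$ is nonzero whenever $\mu\ne0$ and $2\lambda\int R\ne3\mu^2+R(0)$.

**Remark 3** With $m\asymp n^{d/(d+2)}$, equation (3) improves the $o_P(1)$ of PPR to $O_P(n^{-1/(d+2)})$. This is the rate found by Nordman and Lahiri (2004) for variance estimation on a lattice. Section 5 of PPR states the conjectured standardized error as $o_P(1/n)$, which (4) excludes. Theorem 1 settles the conjecture with the customary order $o_P(n^{-1/2})$.

## 4 Iterated bootstrap for the studentized mean

PPR also suggested studentizing by the bootstrap variance and iterating the bootstrap. Consider the circular scheme and $\tilde X$, with $1/c$ an integer, so that $l$ translates of $B$ tile $K$.

- Put $\hat v=n\mathrm{Var}^*\tilde X^*$ and $t_K=\sqrt n(\tilde X_K-\mu)/\sqrt{\hat v}$.
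- Fill the $i$th tile with a copy of the marked points in $B_{Y_i}$. The resulting pattern has sample mean $\tilde X^*$.
- Compute $\hat v^*$ from this pattern as $\hat v$ was computed from the data, with the same $c$. Put $t^*=\sqrt n(\tilde X^*-\tilde X_K)/\sqrt{\hat v^*}$.

A statistic is set to zero if its denominator vanishes. Let $\Delta_K'=\sup_x|P^*(t^*\le x)-P(t_K\le x)|$.

**Theorem 3** *Assume (A1) with $p>6$, (A2) and (A3). For the procedure just described and any admissible block size,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P\big(\Delta_K'\le\epsilon\sqrt{m/n}\big)=0.$$
*In particular, $\sqrt n\,\Delta'_K\to\infty$ in probability.*

**Remark 4** The studentized half of the conjecture is thus false for this procedure. The cause is that second-level blocks straddle the seams between tiles. Davison and Hall (1993) and Götze and Künsch (1996) identified the corresponding difficulty for time series.

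## 5 Concluding remarks

- The threshold $m=o(\sqrt n)$ arises as follows. The skewness of a block mean is about $g/\sqrt m$, and the data determine it only to within $\sqrt{m/n}$.
- PPR expected that the number of resampled blocks would matter at second order, and it does. If $m=o(\sqrt n)$ and about $an/m$ blocks are drawn, for fixed $a>0$, the proof of Theorem 1 gives $\sqrt n\Delta_K\to|g|\,|a^{-1/2}-1|/(6\sqrt{2\pi})$ in probability.
- We have not tried to minimize $\beta_0$.
- Standardization uses the true variance, so Theorem 1 does not by itself give second-order confidence intervals. Theorem 3 does not exclude other ways of studentizing.

## 6 Technical proofs

The letters $C$ and $\delta$ denote large and small positive constants that do not depend on $K$, $c$ or a truncation level. Fix $p'<p$ with $p'\in(3,4)$, or with $p'\in(6,7)$ for statements that assume $p>6$. We use cumulants up to an even order $r_0\ge8$, fixed in the proof of Proposition 1 in terms of $d$ and $p$. Finitely many lower bounds on $\beta$ will be needed, each depending only on $d,p,\gamma$. The largest of them is $\beta_0$.

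Write
$$S_A(f)=\int_Af(X(t))N(dt),\qquad S_A^\circ(f)=S_A(f)-ES_A(f),\qquad\|f\|_q=\|f(X(0))\|_q .$$
Put $X_M=X1\{|X|\le M\}$ and $\xi_A=|A|^{1/2}(\hat\mu_A-\mu)$. When $X$ is replaced by $X_M$, the mean $\mu$ in $\xi_A$ and in $f$ is replaced by $EX_M(0)$.

We use three standard facts. First, suppose $Z_1,\dots,Z_k$ split into two nonempty groups with mixing coefficient $\alpha$, and $\theta=1-\sum1/q_i>0$. Then
$$|\mathrm{cum}(Z_1,\dots,Z_k)|\le C\alpha^\theta\prod\|Z_i\|_{q_i}.\tag{5}$$
For $k=2$ this is Davydov's inequality (Doukhan, 1994). For general $k$, apply that case to each moment in the formula for the cumulant, which vanishes when the groups are independent.

Second, every characteristic function $\psi$ satisfies
$$1-|\psi(2u)|^2\le4(1-|\psi(u)|^2).\tag{6}$$

Third, let $H_1$ be a distribution function and $H_2$ a one-term Edgeworth approximation, with Fourier–Stieltjes transforms $\hat H_1,\hat H_2$. Esseen's inequality (Feller, 1971, XVI.3) states that
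$$\sup|H_1-H_2|\le C\int_{-T}^T|\hat H_1-\hat H_2|\frac{dt}{|t|}+\frac CT\sup|H_2'|.$$

**Proof of Lemma 1.** Set $U_i=0$ outside $1\le i\le J$, and let $(U_i')$ be an independent copy of the sequence. The pairs $(U_i,U_i')$ satisfy the mixing hypothesis with $2\alpha$ (Bradley, 2005, Theorem 5.1). Fix $j$ and put
$$I=\{i:|i-j|\le r\},\qquad W=\sum_{i\in I}U_i,\qquad\zeta_i=e^{it(U_i+U_i')}-1 .$$
Expanding $\prod(1+\zeta_i)$ gives
$$E[U_je^{itT}]\,Ee^{itW}-E[U_je^{itW}]\,Ee^{itT}=\sum_{A\subset I\setminus\{j\}}E\Big[(U_j-U_j')e^{it(U_j+U_j')}e^{it(T-W)}\prod_{i\in A}\zeta_i\Big].$$

By Hölder's inequality, a term with at least $r$ indices in $A$ is $O(\epsilon^{r+1}|t|^r)$. Otherwise $A$ omits some $u,v\in I$ with $u<j<v$. The integrand is then $G_-G_0G_+$, where the factors involve only indices below $u$, between $u$ and $v$, and above $v$. The outer factors are bounded and $\|G_0\|_2\le C$. Exchanging the two copies changes the sign of $G_0$, so $EG_0=0$. Two applications of (5) show that the term is $O(\sqrt\alpha)$.

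For $|t|\epsilon$ small we have $|Ee^{itW}|\ge1/2$, and $h(t)=E[U_je^{itW}]/Ee^{itW}$ has $r$th derivative $O(\epsilon^{r+1})$. Also $h(0)=0$ and $h^{(k)}(0)=i^k\mathrm{cum}(U_j,W,\dots,W)$, with $k$ copies of $W$.

For $k<r$, replacing $W$ by $T$ adds at most $J^k$ cumulants $\mathrm{cum}(U_j,U_{i_1},\dots,U_{i_k})$, each with an index outside $I$. Their at most $r$ indices span a distance greater than $r$, so an unused index separates them. Each such cumulant is $O(\sqrt\alpha)$ by (5).

Let $\psi(t)=Ee^{itT}$ and $Q(t)=\sum_{k=2}^r\kappa_k(it)^k/k!$. Summing over $j$ yields
$$|\psi'(t)-Q'(t)\psi(t)|\le C(1+|t|)^r(J\epsilon^{r+1}+J^r\sqrt\alpha).$$
Since $|e^{Q(t)-Q(s)}|\le e^2$ for $s$ between $0$ and $t$, integration completes the proof. ∎

Suppose $E_1,E_2$ lie in a cube of side $h$, on opposite sides of a coordinate slab of width $w$. They then lie in two boxes that are translates of each other, so the field values on them have mixing coefficient at most
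$$C(1+h)^{d\gamma}w^{-\beta}.\tag{7}$$
The same bound holds for the marked points in $E_1$ and $E_2$. As in Lemma 1 of PPR, condition on $N$ and use the independence of its restrictions to the two sets.

**Lemma 2** *Let $k\le r_0$ and $\sum_{i\le k}1/q_i\le p'/p$. Then*
$$|\mathrm{cum}(S_A(f_1),\dots,S_A(f_k))|\le C|A|\prod\|f_i\|_{q_i}.$$
*If $A$ is a union of at most $2^d$ convex sets of diameter $O(h)$, the cumulant equals $|A|$ times a constant not depending on $A$, plus $O(h^{d-1}\prod\|f_i\|_{q_i})$.*

**Proof.** Given $X$, the joint cumulant of $(S_A(f_i))_{i\in P}$ is $\lambda\int_Af_P(X(t))dt$, where $f_P=\prod_{i\in P}f_i$. By the conditioning formula of Brillinger (1969), the cumulant in the lemma is
$$\sum_{\{P_1,\dots,P_j\}}\lambda^j\int_{A^j}\mathrm{cum}\big(f_{P_1}(X(t_1)),\dots,f_{P_j}(X(t_j))\big)\,dt_1\cdots dt_j,\tag{8}$$
summed over partitions of $\{1,\dots,k\}$. If the points $t_i$ have diameter $\varrho>0$, a coordinate slab of width $\varrho/(j-1)$ separates them. For $\beta$ large, (5) and (7) bound the integrand by $C(1+\varrho)^{-dr_0-1}\prod\|f_i\|_{q_i}$. This proves the first claim. For the second, extend the integrals over $t_2,\dots,t_j$ to $\mathbb R^d$ and use $|A\setminus(A-u)|\le Ch^{d-1}|u|$. ∎

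**Lemma 3** *(a) Suppose $\|f\|_p\le C$, $|f|\le M\le\infty$, $|A|\le h$ with $h\ge1$, and $2\le q\le r_0$. Then*
$$\|S_A^\circ(f)\|_q\le\begin{cases}C\sqrt h,&q<p',\\ C\big(\sqrt h+h^{1/q}M^{1-p'/q}\big),&q>p'.\end{cases}$$

*(b) If $A$ is $K$, $B$ or a block $B_y$, then*
$$E\xi_A=O(e^{-\delta|A|}),\qquad E\xi_A^2=\sigma^2+O(|A|^{-1/d}),\qquad|A|^{1/2}E\xi_A^3=\mu_3+O(|A|^{-1/d}).$$
*The same holds uniformly for the fields $X_M$, whose constants tend to $\sigma^2,\mu_3$ as $M\to\infty$.*

**Proof.** (a) Put $a_j=2^j\sqrt h$. Split $f$ into $f_0=f1\{|f|\le a_0\}$ and $f_j=f1\{a_{j-1}<|f|\le a_j\}$ for $j\ge1$. Apply Lemma 2 with all $q_i=kp/p'$. For $2\le k\le r_0$, the $k$th cumulant of $S_A(f_0)$ is $O(h^{k/2})$, and that of $S_A(f_j)$ is $O(a_j^k\,ha_j^{-p'})$.

Hence $\|S^\circ_A(f_0)\|_q\le C\sqrt h$. Since $ha_j^{-p'}\le1$, we also have $E|S_A^\circ(f_j)|^q\le Cha_j^{q-p'}$ for even $q$, and then for all $q\in[2,r_0]$ by Hölder's inequality. Take $q$th roots and sum the geometric series over $a_j\le2M$.

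(b) Put $a=|A|$ and $\xi_A^\circ=S_A^\circ(f)/(\lambda\sqrt a)$, with $f$ as in Section 2. For $\xi_A^\circ$ the claims follow from Lemma 2 and (8), and $\xi_A=\xi_A^\circ$ for $\tilde X$.

For $\bar X$, condition on $N(A)=k\ge1$. The sites are then independent and uniform, so the first three moments of $\bar X_A-\mu$ are
$$0,\qquad\frac{Ef^2}k+\Big(1-\frac1k\Big)\frac{I_2}{a^2},\qquad\frac{Ef^3}{k^2}+3\Big(\frac1k-\frac1{k^2}\Big)\frac{I_{21}}{a^2}+\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)\frac{I_3}{a^3}.$$
Here $I_2,I_{21},I_3$ are the corresponding cumulant integrals in (8), all $O(a)$. Using $E[N(A)^{-j};N(A)>0]=(\lambda a)^{-j}(1+O(1/a))$, we get
$$E\xi_A^j=E(\xi_A^\circ)^j+O(a^{-j/2}),\qquad j=2,3.\tag{9}$$
The constants for $X_M$ converge by multilinearity and Lemma 2, since $\|X-X_M\|_p\to0$. ∎

**Lemma 4** *Let $\chi_A(u)=|A|^{-1}\int_Ae^{iuX_M(t)}dt$. Fix $u_0<\infty$, or $u_0=\infty$ under Cramér's condition. For all sufficiently large $M\le\infty$, all $|u|\le u_0$ and all $k\ge1$,*
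$$E|\chi_A(u)|^k\le e^{-\delta k\min(u^2,1)}+C/|A|.$$

**Proof.** We may take $u_0\ge2$. For $1\le|u|\le u_0$, (A3) gives $|E\chi_A(u)|\le1-2\delta$. Also $\mathrm{Var}\,\chi_A(u)\le C/|A|$ by (5) and (7). So $|\chi_A(u)|\le1-\delta$ outside an event of probability $C/|A|$. For $0<|u|<1$, apply this at the point $2^j|u|\in[1,2)$, and then use (6) $j$ times. ∎

Given $X$ and $N(A)=k$, the characteristic function of $S_A(X_M-a)$ has modulus $|\chi_A(u)|^k$, for every constant $a$. Lemma 4 will be used in this form.

**Proof of Proposition 1.** Choose $\rho\in(1/2,1]$ with $(1+\rho)/p'<1/2$, taking $\rho=1$ if $p'>6$. Put $M=n^{(1+\rho)/p'}$, so that $nM^{-p'}=n^{-\rho}$. We first expand the law of $S=S_K(X-a)$, uniformly in $|a|\le|\mu|+1$. Let $S'=S_K(X_M-a)$, which has variance of exact order $n$, and let $T$ be $S'$ standardized.

Cut $K$ into $J=O(\sqrt L)$ parallel slabs of width $\sqrt L$, and write $T=\sum U_j$ accordingly. By Lemma 3(a),
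$$\|U_j\|_{2r+2}\le\epsilon=C(L^{-1/4}+M/\sqrt n).$$
This is at most a fixed negative power of $n$. Choose $r\ge4$ so that $J\epsilon^{r+1}=O(1/n)$, and set $r_0=2r+2$. For $\beta$ large, (7) gives $J^r\sqrt\alpha=O(1/n)$.

By Lemma 2, $\kappa_3(T)=O(n^{-1/2})$ and
$$\kappa_k(T)=O\big(n^{1-k/2}M^{(k-p')_+}\big)=O(n^{-\rho}),\qquad4\le k\le r.$$
Lemma 1 now gives, for $|t|\le\log n$,
$$Ee^{itT}=e^{-t^2/2}\{1+\kappa_3(T)(it)^3/6\}+O(|t|n^{-\rho}\log^Cn).$$
For $\log n\le|t|\le u_0\sqrt{\mathrm{Var}\,S'}$, Lemma 4 gives $Ee^{itT}=O(1/n)$, because $P(N(K)<\lambda n/2)=O(1/n)$.

By Esseen's inequality, the one-term expansion for $T$ has error at most $O(n^{-\rho}\log^Cn)+C/(u_0\sqrt n)$. The last constant does not depend on $u_0$, so letting $u_0\to\infty$ gives $o(n^{-1/2})$. Under Cramér's condition, use the cutoff $n$ instead.

To remove the truncation, note that $P(S\ne S')$ and $n^{-1/2}|ES-ES'|$ are $O(nM^{-p})$. For $k=2,3$, apply Lemma 2 with $f_1=X-X_M$, $q_1=p/(p'-k+1)$ and the other $q_i=p$. This gives
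$$n^{-k/2}|\kappa_k(S)-\kappa_k(S')|\le Cn^{1-k/2}M^{k-p'}\le Cn^{-\rho}.$$
So the expansion holds for $S$. The choice $a=0$ settles $\tilde X$.

For $\bar X$, let $z=x\sqrt{\mathrm{Var}\,\bar X_K}$ with $|x|\le\log n$. When $N(K)>0$, the event $\bar X_K-\mu\le z$ is the event $S_K(X-\mu-z)\le0$. This sum has mean $-\lambda nz$ and variance $\mathrm{Var}\,S_K(X-\mu)+\lambda nz^2$. Its third cumulant differs from that of $S_K(X-\mu)$ by $O(n|z|)$.

By (9), the expansion is therefore evaluated at $x(1+O(n^{-1}\log^2n))$, with skewness $g(K)/\sqrt n+O(n^{-1}\log n)$. Monotonicity handles $|x|>\log n$. Finally, Lemma 3(b) gives $g(K)=g+O(1/L)$. ∎

We turn to the bootstrap. Write $\langle V\rangle=|D|^{-1}\int_DV(y)\,dy$. The exponent $q>2$ in the next lemma will depend only on $p$.

**Lemma 5** *Let $1\le b\le L$, and let $D'$ lie in a cube of side $CL$. Let $V(y)$ be a jointly measurable function of $y$ and the marked points within distance $Cb$ of $y$, with $\|V(y)\|_q\le\nu$. Put $I=(bL)^{-d/2}\int_{D'}(V-EV)\,dy$.*

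*(a) $|\mathrm{Cov}(V(y),V(y'))|\le C\nu^2(1+|y-y'|/b)^{-d-1}$, and hence $\mathrm{Var}\,I\le C\nu^2$.*

*(b) If $|V|\le1$, then $EI^6\le C$.*

*(c) If $\nu=O(1)$ and $b/L\to0$, then $Ee^{itI}-e^{-t^2\mathrm{Var}(I)/2}\to0$ for each $t$.*

*(d) In the circular scheme, suppose instead that $V(y)$ depends on the marked points in $B_y$. The contribution of wrapped blocks to $\langle V\rangle$ has variance $o(\nu^2/l)$.*

**Proof.** Part (a) follows from (5) and (7).

For bounded $V$, the slab argument of Lemma 2 bounds the cumulant of $V(y_1),\dots,V(y_k)$ by $C(1+\varrho/b)^{d\gamma-\beta}$, where $\varrho$ is the diameter of the points. Thus the $k$th cumulant of $\int_AV$ is $O(|A|b^{d(k-1)})$ for $k\le6$. Consequently
$$\Big\|\int_A(V-EV)\Big\|_6\le C(hb^d)^{1/2}\quad\text{if }h\ge\max(|A|,b^d),$$
which proves (b).

For (c), first let $V$ be bounded, and cut $D'$ into slabs of width $w=\sqrt{bL}$. Lemma 1 applies with $r=2$, $J=O(L/w)$, $\epsilon=C\sqrt{w/L}$ and $\alpha\le CL^{d\gamma-\beta/2}$. Its bound tends to zero. For general $V$, truncate at a fixed level. By (a) with exponent $(q+2)/2$, the remainder has uniformly small variance when the level is large.

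For (d), classify the wrapped blocks by the nonempty set of coordinates in which they wrap. Consider one class, with $j\ge1$ such coordinates, and put $w=bc^{-1/(2d)}\ge L^{1/(2d)}$. If $y,y'$ differ by more than $w$ in an unwrapped coordinate, a slab of width $w/2$ separates their blocks. Their covariance is then $O(\nu^2n^{-2})$, by (5) and (7). The remaining pairs have measure at most
$$Cn^2c^{2j}(w/L)^{d-j}\le Cn^2c^{d+1/2}=o(n^2/l).\qquad∎$$

We record three consequences. For functions $V(y)$ of the marked points in $B_y$,
$$\mathrm{Var}\langle V\rangle\le C\nu^2/l.\tag{10}$$
Suppose also that $\nu=O(1)$ and that, on unwrapped blocks, $V$ agrees with a stationary field of the kind in Lemma 5 satisfying $\mathrm{Cov}(V(0),V(bz))\to\Gamma(z)$ for each $z$. Then dominated convergence and Lemma 5 give
$$\sqrt l\,(\langle V\rangle-E\langle V\rangle)\Rightarrow N\Big(0,\int\Gamma(z)\,dz\Big).\tag{11}$$

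Finally, take finitely many convex sets $A_i$ in a cube of side $Cb$, with all $|A_i\cap A_j|/m$ convergent. Then
$$\big(S^\circ_{A_i}(f)/(\lambda\sqrt m)\big)_i\text{ is asymptotically normal with covariances }\sigma^2\lim|A_i\cap A_j|/m.\tag{12}$$
Here $f$ is as in Section 2, for $X$ or for $X_M$ with $M\to\infty$. To see this, let $a(t)$ be a linear combination of the indicators of the $A_i$. Apply Lemma 5(c), with $(1,Cb)$ in place of $(b,L)$, to
$$V(y)=\int_{y+[0,1]^d}a(t)f(X(t))N(dt).$$
The covariances follow from
$$\mathrm{Cov}(S_A(f),S_{A'}(f))=\lambda|A\cap A'|Ef^2+\lambda^2\int R(u)\,|A\cap(A'-u)|\,du .$$

Put $\xi(y)=\xi_{B_y}$. For $\bar X$, we have $\xi_A=\xi_A^\circ\,\lambda|A|/N(A)$ when $N(A)>0$. The last factor tends to one in probability, and on that event it is bounded in every $L^q$. Thus (12) applies to $\xi$ on unwrapped blocks, and $\|\xi_A\|_q\le C(1+\|\xi_A^\circ\|_{q_1})$ whenever $q_1>q$. We distinguish two settings.

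*Setting I (Theorem 1).* Take $p'\in(3,4)$ and replace $X$ by $X_M$, with $M=n^{1/3}$. This changes the data with probability at most $\lambda nP(|X(0)|>n^{1/3})\to0$. Apply Lemma 3(a) with $q_1=4p'/3$, and then with $q<q_1<2p'$ for a fixed $q\in(6,2p')$. Uniformly in $y$,
$$\|\xi(y)\|_4^4\le C(1+n^{1/3}/m),\qquad\|\xi(y)\|_q^6\le C(1+n^{1-\delta}/m^2).\tag{13}$$

*Setting II (Theorems 2 and 3).* Take $p'\in(6,7)$ and do not truncate. Then $\|\xi(y)\|_q\le C$ for a fixed $q\in(6,p')$.

We call the situation *regular* in Setting II, and in Setting I when $\liminf m/\sqrt n>0$. In the regular case $\|\xi(y)\|_q=O(1)$ for some $q>6$.

Let $\hat v$ be the variance of $\xi(Y_1)$ under $P^*$, which agrees with the notation of Section 4. Let $\hat\kappa_3,\hat\kappa_4$ be its standardized third and fourth cumulants.

**Lemma 6** *(a) In Setting I with $m=o(\sqrt n)$, we have $\hat v\to\sigma^2$ and $\sqrt m\,\hat\kappa_3\to g$ in probability.*

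*(b) In the regular case, $\hat\kappa_4\to0$ in probability, and*
$$\hat v=\bar v+\sigma^2\tau_2l^{-1/2}Z_K',\qquad\hat\kappa_3=\bar\kappa+\tau_3l^{-1/2}Z_K,$$
*where $Z_K\Rightarrow Z$ and $Z_K'\Rightarrow Z$. The nonrandom centers satisfy $\bar v\to\sigma^2$ and $\sqrt m\,\bar\kappa\to g$. In Setting II, $\bar v=v(B)+o(1/b)$ and $\sqrt m\,\bar\kappa=g(B)+o(1/b)$.*

**Proof.** Put $\hat m_j=\langle\xi^j\rangle$. Then
$$\hat v=\hat m_2-\hat m_1^2,\qquad\hat\kappa_3=(\hat m_3-3\hat m_2\hat m_1+2\hat m_1^3)/\hat v^{3/2}.$$
Define $\bar v,\bar\kappa$ by putting $E\hat m_j$ in place of $\hat m_j$. Wrapped blocks form a fraction $O(c)$ of all blocks, so Lemma 3(b) gives
$$E\hat m_1=O(e^{-\delta m}),\qquad E\hat m_2=E\xi_B^2+O(c/b),\qquad\sqrt m\,E\hat m_3=\sqrt m\,E\xi_B^3+O(c/b).$$
This proves the assertions about the centers.

For (a), equations (10) and (13) give $m\,\mathrm{Var}\,\hat m_j\le C(m^2/n+n^{-\delta})\to0$ for $j\le3$, which suffices.

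For (b), (10) gives $\hat m_j-E\hat m_j=O_P(l^{-1/2})$ for $j\le3$. Also $(E\hat m_1,E\hat m_2,E\hat m_3)\to(0,\sigma^2,0)$. By Taylor's theorem, up to $o_P(l^{-1/2})$, the differences $(\hat v-\bar v)/\sigma^2$ and $\hat\kappa_3-\bar\kappa$ are the centered versions of $\langle H_2(\xi/\sigma)\rangle$ and $\langle H_3(\xi/\sigma)\rangle$. Here $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$.

By Blaschke's selection theorem, it suffices to consider subsequences along which $K/L$ converges to a convex body $K_0$. By (12) and uniform integrability, $V=H_k(\xi/\sigma)$ has limiting covariance
$$\Gamma(z)=k!\,|K_0\cap(K_0+z)|^k.$$
Since $\int\Gamma=\lim\tau_k^2$, the normal limits follow from (11).

Finally, the variables $\xi(y)^4$ are uniformly integrable. Truncation, (10) and (12) give $\hat m_4\to3\sigma^4$ in probability, and hence $\hat\kappa_4\to0$. ∎

**Lemma 7** *Uniformly in $x$,*
$$F^*(x)=\Phi(x)+\frac{\hat\kappa_3}{6\sqrt l}(1-x^2)\phi(x)+o_P(n^{-1/2}+l^{-1})$$
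*in Setting I. In Setting II, under Cramér's condition, the remainder is $o_P(l^{-1})$.*

**Proof.** Passing to subsequences, we may assume that $m=o(\sqrt n)$ or that the situation is regular. Put $s_0=\min(u_0\sqrt m,l)$ in Setting I, with $u_0$ fixed, and $s_0=l$ in Setting II.

The count $N(B)$ lies in $[\lambda m/2,2\lambda m]$ with probability $1-O(1/m)$. Given such a count, $s\xi_B$ is a constant plus $uS_B(X_M)$, where $|u|\asymp|s|/\sqrt m$ and $M=\infty$ in Setting II. Lemma 4 therefore gives $|Ee^{is\xi_B}|\le1-3\delta$ for $1\le|s|\le s_0$.

Let $\hat\psi(s)=\langle e^{is\xi}\rangle$. Wrapped blocks contribute $O(c)$ to it. By Lemma 5(b),
$$P(|\hat\psi(s)|>1-2\delta)=O(l^{-3}),\qquad1\le|s|\le s_0 .$$
Take a union bound over a grid of mesh $l^{-1/2}$, which has $O(l^{3/2})$ points. The function $\hat\psi$ has Lipschitz constant $\langle|\xi|\rangle=O_P(1)$. Together with (6), this shows that, with probability tending to one,
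$$|\hat\psi(s)|\le e^{-\delta\min(s^2,1)}\quad\text{for all }|s|\le s_0.\tag{14}$$

Let $\zeta$ be $\xi(Y_1)$ standardized under $P^*$, and let $\psi$ be its characteristic function. Then $|\psi(s)|=|\hat\psi(s/\sqrt{\hat v})|$. For $|s|\le1$, Taylor's theorem gives
$$\big|\psi(s)-e^{-s^2/2+\hat\kappa_3(is)^3/6}\big|\le C\min\big\{s^4E^*\zeta^4,\ |\hat\kappa_4|s^4+|s|^5E^*|\zeta|^5\big\}.$$
Use $|z^l-w^l|\le l|z-w|\max(|z|,|w|)^{l-1}$ and (14). For $|t|\le\sqrt l$ we obtain
$$\Big|\psi(t/\sqrt l)^l-e^{-t^2/2}\Big(1+\frac{\hat\kappa_3(it)^3}{6\sqrt l}\Big)\Big|\le\frac{C\hat e}l(t^4+t^6)e^{-\delta t^2},$$
where
$$\hat e=\min\big\{E^*\zeta^4,\ |\hat\kappa_4|+\hat\kappa_3^2+l^{-1/2}E^*|\zeta|^5\big\}.$$
In the regular case $\hat e=o_P(1)$, by Lemma 6. If $m=o(\sqrt n)$ in Setting I, then (13) gives $\hat e/l=O_P(m/n+n^{-2/3})=o_P(n^{-1/2})$.

Apply Esseen's inequality with cutoff $s_0\sqrt{l\hat v}$. By (14), the frequencies $|t|>\sqrt l$ contribute $O_P(e^{-\delta l}\log l)$. In Setting II the smoothing term is $O_P(l^{-3/2})$. In Setting I it is at most $C/(u_0\sqrt n)+Cl^{-3/2}$ with probability tending to one, where $C$ does not depend on $u_0$. Let $u_0\to\infty$. ∎

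**Proof of Theorem 1.** Note that $lm=n(1+O(1/l))$. If $m=o(\sqrt n)$, then $1/l=o(n^{-1/2})$, and Lemma 6(a) gives $\hat\kappa_3/\sqrt l=g/\sqrt n+o_P(n^{-1/2})$. Lemma 7 and Proposition 1 yield $\Delta_K=o_P(n^{-1/2})$.

If $\liminf m/\sqrt n>0$, then $n^{-1/2}=O(1/l)$. Lemmas 6(b) and 7 and Proposition 1 give
$$F^*(x)-F(x)=\frac{\tau_3Z_K}{6l}(1-x^2)\phi(x)+o_P(1/l).$$
Since $\sup_x|1-x^2|\phi(x)=(2\pi)^{-1/2}$, this proves (1). If $m$ is not $o(\sqrt n)$, then (1) holds along a subsequence, and $\sqrt n\Delta_K$ cannot tend to zero in probability. ∎

**Proof of Theorem 2.** The two $O(1/b)$ bounds follow from Lemma 3(b). Lemmas 6(b) and 7 give
$$F^*(x)=\Phi(x)+\frac{(1-x^2)\phi(x)}6\Big(\frac{\bar\kappa}{\sqrt l}+\frac{\tau_3Z_K}l\Big)+o_P(1/l).\tag{15}$$
Here $\bar\kappa/\sqrt l=n^{-1/2}\{g(B)+o(1/b)+O(1/l)\}$. Also $g(K)=g+o(1/b)$. The remainder in Proposition 1 is negligible because
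$$\frac1{b\sqrt n}+\frac mn\ge\frac1{m\sqrt n}+\frac mn\ge2n^{-3/4}.$$
This proves (2).

By (15), $l\{F^*(0)-F(0)\}$ is a nonrandom sequence plus $\phi(0)\tau_3Z_K/6+o_P(1)$. The distribution functions of $Z_K+o_P(1)$ converge uniformly to $\Phi$, so (4) follows.

For (3), note that $G(x)=F(x/\sqrt{v(K)})=\Phi(x/\sigma)+O(1/L+n^{-1/2})$. Similarly, with $\hat\sigma^2=n\hat v/(lm)$,
$$G^*(x)=F^*(x/\hat\sigma)=\Phi(x/\hat\sigma)+O_P(n^{-1/2}+1/l).$$
These remainders are $o_P(1/b+\sqrt{m/n})$. Expand $\Phi(x/\hat\sigma)$ about $\hat\sigma^2=\sigma^2$ and use Lemma 6(b). ∎

**Proof of Corollary 1.** The upper bound follows from (2). By (4), an error of smaller order would force $m=o(n^{d/(2d+2)})$. The first term in (2) then dominates, and it is of larger order than the stated rate. ∎

**Proof of Theorem 3.** For $u\in[0,1]^d$, cut the $j$th side of $B$ at the fraction $u_j$ of its length. This divides $B$ into boxes $B^{u,e}$, $e\in\{0,1\}^d$, where $e_j=0$ selects the upper part and $e_j=1$ the lower part. Reducing translates modulo $K$, put
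$$\eta_{u,e}(y)=\frac{S^\circ_{B^{u,e}+y}(X)}{\lambda\sqrt m},\qquad\hat\eta_{u,e}=\eta_{u,e}-\langle\eta_{u,e}\rangle,\qquad\hat\xi=\xi-\langle\xi\rangle .$$
By Lemma 3(a), the $\eta_{u,e}(y)$ have bounded $q$th moments for some $q>6$.

Index the tiles cyclically by $i\in(\mathbb Z/c^{-1}\mathbb Z)^d$. A second-level block starting at relative position $u$ in tile $i$ consists of the pieces $B^{u,e}$ of the tiles $i+e$. Hence
$$\hat v^*=\frac1l\sum_iQ_i-\frac{W^2}l,\qquad Q_i=\int\Big(\sum_e\hat\eta_{u,e}(Y_{i+e})\Big)^2du,$$
where $W=l^{-1/2}\sum_i\hat\xi(Y_i)=\sqrt n(\tilde X^*-\tilde X_K)$.

By independence of the $Y_i$,
$$\hat w:=E^*Q_i=\sum_e\int\langle\hat\eta_{u,e}^2\rangle\,du.$$
Put $V_1(y)=\sum_e\int\eta_{u,e}(y)^2du$. We have $\langle\eta_{u,e}\rangle=\langle\xi\rangle|B^{u,e}|/m$ and $\langle\xi\rangle=O_P(l^{-1/2})$. Therefore
$$\hat w=\langle V_1\rangle+O_P(1/l),\qquad\hat v=\langle\xi^2\rangle+O_P(1/l).\tag{16}$$
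By (10) and (12), both averages have means tending to $\sigma^2$ and fluctuations $O_P(l^{-1/2})$.

Each $Q_i$ shares tiles with at most $3^d$ of the $Q_{i'}$. Also $E^*Q_i^2$ and $E^*W^4$ are $O_P(1)$. Thus $E^*(\hat v^*-\hat w)^2=O_P(1/l)$.

Let $h(x,v)=e^{-x^2/(2v)}$, and write subscripts for partial derivatives. Use Taylor's theorem when $\hat v^*\ge\hat w/2$, and boundedness otherwise. This gives
$$E^*e^{-t^{*2}/2}=E^*h(W,\hat w)+E^*[h_v(W,\hat w)(\hat v^*-\hat w)]+O_P(1/l).$$
Since $\hat\kappa_3=o_P(1)$, Lindeberg's replacement argument shows that the first term is $(1+\hat v/\hat w)^{-1/2}+o_P(l^{-1/2})$.

By cyclic symmetry, the second term is $E^*[h_v(W,\hat w)(Q_0-\hat w)]+O_P(1/l)$. Write $W=W'+W''$ with $W''=l^{-1/2}\sum_e\hat\xi(Y_e)$. Then $W'$ is independent of $(W'',Q_0)$. Expanding about $W'$, the second term becomes
$$E^*h_{vx}(W',\hat w)\;E^*[W''(Q_0-\hat w)]+O_P(1/l).$$
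The first factor is $o_P(1)$, because $h_{vx}$ is odd in $x$ and $W'$ is asymptotically centered normal. The second factor is $O_P(l^{-1/2})$.

Combining these estimates with (16), we obtain, for nonrandom $a_K$ and $V=\xi^2-V_1$,
$$E^*e^{-t^{*2}/2}=a_K-2^{-5/2}\sigma^{-2}(\langle V\rangle-E\langle V\rangle)+o_P(l^{-1/2}).\tag{17}$$

It remains to show that $\langle V\rangle$ has a nondegenerate normal limit. Rescale $B$ to the unit cube and put $\omega(x)=\prod_j(1-|x_j|)_+$. For uniform $u$, two points $s,t$ of the cube lie in the same box with probability $\omega(s-t)$. Let $k(s,t)=1-\omega(s-t)$ for $s,t$ in the cube, and $k=0$ otherwise.

By (12), uniform integrability, and bounded convergence in $u$, the limiting covariance of $V$ in these coordinates is
$$\Gamma(z)=2\sigma^4\iint k(s,t)\,k(s-z,t-z)\,ds\,dt.$$
Its integral is $2\sigma^4\int\omega^2(1-\omega)^2>0$. By (11), the random part of (17), multiplied by $\sqrt l$, has a nondegenerate normal limit.

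Finally, $Ee^{-t_K^2/2}$ is nonrandom, and $e^{-x^2/2}$ has total variation 2, so
$$|E^*e^{-t^{*2}/2}-Ee^{-t_K^2/2}|\le2\Delta_K'.$$
The theorem follows as (4) did, since $l=n/m$. ∎
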